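# Canopy Revisited — A Short Runtime Proof for Sampling with Cover Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Canopy (Zaheer et al., 2017) draws exactly from the posterior of an exponential family mixture by rejection sampling along a cover tree. Its main theorem bounds the expected cost of a draw, with tree construction amortized over the data, in terms of the expansion constant $c$ of the data and the parameters. The published derivation rests on three results about cover trees, one of which was later found to have a flawed proof. We give a short proof that assumes none of them. One harmonic sum controls both building the tree and descending it. One formula for the expected number of visits to a node handles accepted and rejected descents together. For $n$ observations and $m\le n$ clusters, with unit-cost distances and inner products, we recover the stated bound and improve its terms $c^6\log n+c^6\log m$ to $c^5\log n+c^5\log m$.

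## 1. Introduction

A search tree answers a query after inspecting few of its points. Posterior sampling looks harder, because any point of positive probability may be the answer. Zaheer et al. (2017) showed that a cover tree can serve for sampling too. They consider a mixture of $m$ exponential family distributions,

$$p(x)=\sum_z p(z)\,p(x|\theta_z),$$

fitted to $n\ge m$ observations. Their sampler draws $z\sim p(z|x)$ by descending a cover tree on the parameters from a chosen level $S_{\hat\imath}$. Their Theorem 1 bounds the cost per sample by

$$O\Big(|S_{\hat\imath}|+c^6\log n+c^6\log m+c^4e^{2^{\hat\imath+2}\|\tilde\phi(x)\|}\Big),\tag{1}$$

where $c$ is the expansion constant and $\tilde\phi(x)$ is the augmented sufficient statistic. As in their derivation, the bound is worst case over inputs and in expectation over the sampler's coins. It includes a $1/n$ share of the cost of building two cover trees, one on the data and one on the parameters.

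That derivation treats the accepted descent and the rejected ones separately. It takes bounds on width, depth and insertion time from Beygelzimer et al. (2006). Elkin & Kurlin (2022) found an error in the proof of the insertion bound. Their repair (Elkin & Kurlin, 2023) costs $O(c^{10}\log n)$ per point, which is too much to give (1).

We argue differently. Call a vertex *visible* from a point if its parent is close to that point at the vertex's own scale. Inserting a point explores only vertices visible from it, and so does descending to a point. A harmonic sum shows that $O(c^5\log n)$ vertices are visible from any point, over all scales together. This single count replaces the depth bound, the growth lemma behind it, and the level-by-level analysis of insertion. For the sampler, the transition probabilities telescope. This gives the expected number of visits to every node, so we never need to condition on acceptance or rejection.

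Sec. 2 fixes notation, Sec. 3 describes the construction and the sampler, and Sec. 4 proves the bound. The only outside result we use is the alias method.

## 2. Background

### 2.1. Latent Variable Models

Put $\tilde\phi(x)=(\phi(x),-1)$ and $\tilde\theta=(\theta,g(\theta))$, where $\phi$ is the sufficient statistic and $g$ is the log-partition function. Then $p(x|\theta)=e^{\langle\tilde\phi(x),\tilde\theta\rangle}$. We identify cluster $z$ with the point $\tilde\theta_z$ and write $d$ for Euclidean distance. By Cauchy–Schwarz, any two clusters satisfy

$$p(x|\theta_y)\le e^{d(y,z)\|\tilde\phi(x)\|}\,p(x|\theta_z).\tag{2}$$

We count distances, inner products, uniform random draws and operations on reals (including $\exp$ and $\lceil\log_2\cdot\rceil$) at unit cost.

### 2.2. Alias Sampler

Given $N$ nonnegative weights with positive sum, one can build in $O(N)$ time a table that draws an index proportionally to its weight in $O(1)$ time (Walker, 1977; Vose, 1991).

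### 2.3. Cover Trees

Let $X$ be a finite set of distinct points, and let $B(y,r)=\{v\in X:d(y,v)\le r\}$. The set has *expansion constant* at most $c$ if $|B(y,2r)|\le c\,|B(y,r)|$ for all $y\in X$ and $r\ge0$ (Karger & Ruhl, 2002).

A *cover tree* is a rooted tree whose vertices are points of $X$. The root has level $\infty$, and every other vertex $y$ has an integer level $\ell(y)$. Two properties are required:

- **Covering:** if $u$ is the parent of $y$, then $\ell(y)<\ell(u)$ and $d(y,u)\le2^{\ell(y)+1}$.
- **Separation:** distinct vertices satisfy $d(y,y')\ge2^{\min(\ell(y),\ell(y'))}$.

This is the usual cover tree, with nested levels $S_i=\{y:\ell(y)\ge i\}$ and each point stored once. We keep the children of each vertex in a list sorted by decreasing level.

Suppose $y$ is a child of $u$ and $z$ lies in the subtree of $y$, possibly with $z=y$. Levels strictly decrease along the path from $u$ to $z$, so

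$$d(z,u)\le\sum_{j=\ell(z)}^{\ell(y)}2^{j+1}=2^{\ell(y)+2}-2^{\ell(z)+1}.\tag{3}$$

## 3. Our Approach

Both algorithms below are governed by one notion. A vertex $y$ with parent $u$ is **visible** from a point $q$ if

$$d(q,u)\le2^{\ell(y)+2}.$$

### 3.1. Building the trees

Make any point the root, and insert each remaining point $q$ as follows.

1. Search from the root, recursively entering the children that are visible from $q$.
2. Call a vertex $v$ a *candidate* if $d(q,v)\le2^{\ell(v)}$. The root is always one. Among the candidates reached, let $v^*$ be nearest to $q$.
3. Make $q$ a child of $v^*$, with the level given by $2^{\ell(q)}<d(q,v^*)\le2^{\ell(q)+1}$.

The search reaches every candidate $v$. Indeed, let $y$ be a non-root vertex on the path from the root to $v$, and let $u$ be its parent. By (3),

$$d(q,u)\le2^{\ell(v)}+2^{\ell(y)+2}-2^{\ell(v)+1}\le2^{\ell(y)+2},$$

so $y$ is visible.

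Covering is preserved because $2^{\ell(q)}<d(q,v^*)\le2^{\ell(v^*)}$. Separation is preserved because every candidate is farther than $2^{\ell(q)}$ from $q$, and every other vertex $y$ is farther than $2^{\ell(y)}$.

### 3.2. Sampling for one observation

Fix a cover tree on the clusters, an observation $x$ and a starting level $\hat\imath$.

**Nodes.** The sampler moves among *nodes* $(i,u)$ with $i\le\hat\imath$ and $u\in S_i$. Let $k(i,u)$ be the number of children $y$ of $u$ with $\ell(y)=i-1$. The *successors* of $(i,u)$ are the nodes $(i-1,y)$ for these children, together with $(i-1,u)$. The nodes thus form a forest whose roots lie at level $\hat\imath$.

The *entry node* of cluster $z$ is the first node at which it appears, namely $(\min(\ell(z),\hat\imath),z)$. Let $C(i,u)$ be the set of clusters whose entry node is $(i,u)$ or descends from it. For each $i$ these sets are disjoint, and for $i=\hat\imath$ they partition the clusters. By (3),

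$$d(z,u)\le2^{i+1}\qquad\text{for all }z\in C(i,u).\tag{4}$$

**Weights.** Define

$$w(z)=p(z)\,p(x|\theta_z),\qquad \beta(i,u)=\sum_{z\in C(i,u)}p(z),\qquad \epsilon_i=2^{i+1}\|\tilde\phi(x)\|,$$

$$U(i,u)=e^{\epsilon_i}\beta(i,u)\,p(x|\theta_u),\qquad\gamma=\sum_{u\in S_{\hat\imath}}U(\hat\imath,u).$$

**Rounds.** The sampler repeats independent rounds until one of them outputs a cluster.

1. Start at $(\hat\imath,u)$ with probability $U(\hat\imath,u)/\gamma$.
2. At node $a=(i,u)$, take exactly one of these actions:
   - if $a$ is the entry node of $u$, output $u$ with probability $w(u)/U(a)$;
   - move to successor $b$ with probability $U(b)/U(a)$, and repeat step 2 there;
   - with the remaining probability, reject and end the round.

These probabilities are valid. A successor $b=(i-1,v)$ has $d(v,u)\le2^i$, so (2) gives $U(b)\le e^{\epsilon_i}\beta(b)\,p(x|\theta_u)$. Likewise $w(u)\le e^{\epsilon_i}p(u)\,p(x|\theta_u)$. Now $\beta(a)$ is the sum of the $\beta(b)$, plus $p(u)$ when $a$ is an entry node. Hence the numerators in step 2 add up to at most $U(a)$. Every round ends, since only finitely many nodes have $\beta>0$.

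This is the sampler in Sec. 3.2.2 of Zaheer et al. (2017), the one their theorem analyzes, with its acceptance test and choice of child written as one draw. We have corrected three slips in the printed steps:

- The slack is $2^{i+1}\|\tilde\phi(x)\|$, as in their analysis, rather than $2^i\|\tilde\phi(x)\|$.
- The normalizer after a failed acceptance test is the whole remaining weight $U(a)-w(u)$.
- The masses $\beta$ are aggregated from level $i-1$, with $p(z)$ counted at the entry node of $z$.

**Implementation.** With each child, store the total prior mass of its subtree, and the sum of these masses over it and its later siblings. One bottom-up pass computes them in $O(m)$ time. Each $\beta$ is then available in $O(1)$ time from the current position in a child list, so step 2 costs $O(1+k(i,u))$.

Call a node *idle* if it has $k=0$ and is not an entry node. As usual for cover trees, idle nodes are not stored. A stretch of them starting at $a$ is crossed with one coin of bias $U(b)/U(a)$, where $b$ is the next non-idle node. This bias is the product of the individual ones. Each idle stretch follows a non-idle node, and each entry node other than the starting one follows a node with $k\ge1$. A round therefore costs

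$$O\Big(1+\sum_{(i,u)\text{ visited}}k(i,u)\Big).\tag{5}$$

## 4. Theoretical Analysis

We prove one packing lemma and then apply it to both algorithms. Write $H_N=1+\frac12+\dots+\frac1N\le1+\ln N$.

**Lemma 1** *Let $X$ have $N$ points and expansion constant at most $c$. In any cover tree on a subset of $X$:*

*(a) at most $c^5H_N$ vertices are visible from any $q\in X$;*

*(b) a vertex has at most $c^4$ children of any one level.*

*Proof.* (a) Give each $v\in X$ the weight $1/|B(q,d(q,v))|$. The $j$-th nearest point to $q$ has weight at most $1/j$, so the total weight is at most $H_N$. For each visible $y$, put $s_y=d(q,y)$ and $B_y=B(y,s_y/14)$. It suffices to show that these balls are disjoint and that each has weight at least $c^{-5}$.

Visibility and covering give $s_y\le6\cdot2^{\ell(y)}$. For distinct visible $y,y'$, separation then gives $\min(s_y,s_{y'})\le6\,d(y,y')$. Also $|s_y-s_{y'}|\le d(y,y')$. Hence $s_y+s_{y'}\le13\,d(y,y')$, and $B_y$ and $B_{y'}$ are disjoint.

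If $v\in B_y$, then $d(q,v)\le15s_y/14$, so $B(q,d(q,v))\subseteq B(y,29s_y/14)$. Since $29\le2^5$, the latter ball has at most $c^5|B_y|$ points. Each of the $|B_y|$ points of $B_y$ therefore has weight at least $1/(c^5|B_y|)$.

(b) Put $\rho=2^{j+1}/5$. The children $y$ of $u$ at level $j$ lie within $5\rho$ of $u$ and are more than $2\rho$ apart. So the balls $B(y,\rho)$ are disjoint subsets of $B(u,6\rho)$. Each holds at least a $c^{-4}$ fraction of its points, because $B(u,6\rho)\subseteq B(y,2^4\rho)$. ∎

**Construction** The children visible from $q$ form a prefix of each child list, so the search in Sec. 3.1 spends $O(1)$ time per vertex reached. The children of $v^*$ with level at least $\ell(q)$ are all visible, so placing $q$ in its list costs no more than the search. By Lemma 1(a), an insertion takes $O(c^5H_N)$ time. For $m\le n$, the data tree and the annotated cluster tree together cost $O(c^5\log n+c^5\log m)$ per observation.

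**Startup** A search from the root through children of level at least $\hat\imath$ lists $S_{\hat\imath}$. It also finds the list position at which each descent begins. This search, the values $U(\hat\imath,u)$ and their alias table take $O(|S_{\hat\imath}|)$ time. The table is shared by all rounds.

**Descent** Multiplying probabilities along a path shows that a round visits node $a$ with probability $U(a)/\gamma$ and outputs $z$ with probability $w(z)/\gamma$. So a round succeeds with probability $p(x)/\gamma$, and the final output has law $w(z)/p(x)=p(z|x)$.

The expected number of rounds is $\gamma/p(x)$. Whether a round is run depends only on earlier rounds. Counting over all rounds, accepted or rejected, we therefore have

$$\mathbb E[\text{visits to }(i,u)]=\frac{U(i,u)}{p(x)}\le e^{2\epsilon_i}\sum_{z\in C(i,u)}p(z|x),\tag{6}$$

where the inequality follows from (2) and (4).

Put $K=e^{2\epsilon_{\hat\imath}}$. Summing (6) over level $\hat\imath$ shows that the expected number of rounds is at most $K$. To bound the rest of (5), multiply (6) by $k(i,u)$ and sum over all nodes. The result is an average, over $z\sim p(z|x)$, of

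$$\sum_{(i,u):\,z\in C(i,u)}k(i,u)\,e^{2\epsilon_i}.$$

Fix $z$. This sum has at most one term for each $i\le\hat\imath$. By (4), all the children it counts are visible from $z$. Convexity gives $K^t\le1+tK$ for $0\le t\le1$, so $e^{2\epsilon_i}\le1+2^{i-\hat\imath}K$. Applying the two parts of Lemma 1 to these two terms yields

$$\sum_{(i,u):\,z\in C(i,u)}k(i,u)\,e^{2\epsilon_i}\;\le\;c^5H_m+c^4K\sum_{i\le\hat\imath}2^{i-\hat\imath}\;=\;c^5H_m+2c^4K.$$

Adding the costs of construction, startup and descent proves the theorem.

**Theorem 1** *Suppose the $n$ sufficient statistics and the $m$ parameters $\tilde\theta_z$ form two sets of distinct points, each with expansion constant at most $c$, where $2\le m\le n$. For every prior $p(z)$, observation $x$ and starting level $\hat\imath$, the cover tree sampler returns an exact draw from $p(z|x)$. In the cost model of Sec. 2.1, its expected cost, including a $1/n$ share of building both trees, is*

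$$O\Big(|S_{\hat\imath}|+c^5\log n+c^5\log m+c^4e^{2^{\hat\imath+2}\|\tilde\phi(x)\|}\Big).$$

*In particular, the bound (1) holds.*

The construction bound is deterministic and holds for every insertion order. The startup and descent bounds hold for every cover tree on the clusters, however it was built. None of them depends on the ratio of the largest to the smallest distance. The single-observation sampler never reads the data tree, but we charge for that tree because (1) does.

## 5. Discussion

The runtime guarantee for Canopy follows from a packing lemma and the visit formula (6). The argument needs no lemma on the depth of the tree, no count of the levels an insertion passes through, and no separate estimate of wasted work.

**Related works** The sampler and the bound (1) are due to Zaheer et al. (2017). So is the observation that the overhead of rejection decays geometrically down the tree, which appears in our last sum. Monath et al. (2023, Proposition 3) adapt the sampler to softmax distributions. The bound they state has analogues of the first and last terms of (1), and no term for depth or construction.

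Lemma 1(b) is the width bound of Beygelzimer et al. (2006), with essentially their packing proof. Our insertion is a depth-first variant of theirs. Storing each point once follows Izbicki & Shelton (2015) and Elkin & Kurlin (2023).

Curtin (2015) noticed that the depth of a cover tree does not bound the number of levels a search passes through, since the search may use several branches. Elkin & Kurlin (2022) gave counterexamples to the corresponding step for insertion. They later proved an $O(c^{10}n\log n)$ construction bound by counting iterations with a growth lemma (Elkin & Kurlin, 2023, Corollary 3.10). Lemma 1(a) avoids the problem by counting vertices on all branches at once. We know of no earlier proof of a construction bound with exponent 6 or less.

The two devices in that lemma are borrowed. Balls with radius proportional to their distance from a fixed set go back to Whitney (1934). Weighting points by inverse rank is familiar from models of navigable networks (Kleinberg, 2001; Liben-Nowell et al., 2005).

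**Further simplifications** If the algorithm may be changed, the descent can be dropped. Draw $u$ as in step 1, draw $z\in C(\hat\imath,u)$ proportionally to $p(z)$, and accept with probability $e^{-\epsilon_{\hat\imath}}p(x|\theta_z)/p(x|\theta_u)$. This is the one-level scheme in equations (8)–(9) of Zaheer et al. (2017), and it also outputs $z$ with probability $w(z)/\gamma$. With alias tables for the prior precomputed at a fixed $\hat\imath$, a draw costs $O(|S_{\hat\imath}|+K)$ in expectation. That shortcut does not bound the running time of the descending sampler, which is the subject of Theorem 1.
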